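\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\freg}{\mathrm{Reg}^{\mathrm{FB}}}
\newcommand{\ymin}{y_{\min}}

\title{Optimal Regret for Repeated Delegated Choice\\ with a Strategic Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of repeated delegated choice against a strategic agent, a problem introduced by Hajiaghayi, Mahdavi, Rezaei and Shin, AAAI'24.
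In each of $T$ rounds, the agent privately draws a set of solutions and proposes from it to a principal who has no money to offer and no knowledge of the distribution.
Let $m=\Theta(\min\{T,1/(1-\gamma)\})$ be the number of rounds that carry the first half of the weight under the agent's discount factor $\gamma$.
We prove that the minimax regret against the best eligible set is $\Theta(m+T/\sqrt m)$.
The solutions may be arbitrarily many and arbitrarily correlated, and no minimum utility, Lipschitz or curvature condition is needed.
The same bound is achievable against the \emph{first-best} utility, which the principal would earn by seeing every solution herself.
Thus a moderately patient agent lets her close the entire delegation gap without a prior.
For large $m$, the optimal competitive ratio is $1-m/T$, which equals $1/2$ for an agent who does not discount.
If $\gamma$ is unknown as well, the first term of the regret grows by a logarithmic factor, and this cannot be avoided in general.
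\end{abstract}

\section{Introduction}
A principal who delegates a choice gains access to an agent's options and loses control over which of them she gets to see.
In the delegated choice model of \citet{AV10} and \citet{KK18}, her remedy is to fix a set of eligible solutions.
This remedy is imperfect. Even when she knows the distribution, the best eligible set may lose a constant fraction of the \emph{first-best} utility, that of her favorite among all the agent's solutions.

Consider a firm that buys supplies through a broker every week.
The broker collects quotes and forwards one. The firm can read both the quality of that quote and the broker's commission on it, but it never learns which quotes were withheld.
A mediocre quote may be the best one available, or merely the one with the largest commission.
A firm that is new to the market does not even know how often good quotes should turn up.
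The broker does know, and he understands that showing a good quote today may raise the standard he is held to tomorrow.

\citet{HMRS24} formalized this situation as \emph{repeated delegated choice}, and asked when the principal can have sublinear regret against the best eligible set.
Their algorithms for a strategic agent delay every reaction until he behaves almost myopically.
They require a known lower bound $\ymin$ on his utility, a Lipschitz relation between the two utilities, or both.
In the stochastic setting, their analysis also needs a curvature condition and compares only with threshold eligible sets.
For an agent who does not discount, they show that regret is linear and give no positive result.
This leaves the basic question open: what can the principal guarantee on \emph{every} instance, and how does it depend on the agent's patience?

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.35}
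\begin{tabular}{l|l|l}
Setting & Upper bound (against $\FB$) & Lower bound (against $\OPT$)\\ \hline
Deterministic & $(m+2)\,\FB$ (Thm.~\ref{thm:det}) & $(1-3\alpha)\,m\,\OPT$ (Thm.~\ref{thm:detlb})\\ \hline
Stochastic & $m\,\FB+O(T/\sqrt m+T^{1/2}m^{1/4})$ (Thm.~\ref{thm:main}) & $\Omega(T/\sqrt m)$ (Thm.~\ref{thm:lb})\\ \hline
Unknown $\gamma$ & $O(T_\gamma\log T+T/\sqrt{T_\gamma})$ (Thm.~\ref{thm:unknown}) & $\log T$ is needed (Thm.~\ref{thm:unknown})\\ \hline
\end{tabular}
\caption{Regret bounds. $\FB$ and $\OPT$ are the per-round values of the first-best choice and of the best eligible set, $T_\gamma=1/(1-\gamma)$, and $\alpha>0$ is arbitrarily small.}
\label{tab:summary}
\end{table}

\paragraph{Our contributions}
We answer this question up to constant factors; see Table~\ref{tab:summary}. The proofs are in the appendix.
The answer depends on the agent's \emph{half-life} $m=\Theta(\min\{T,T_\gamma\})$, the time by which half of his total discount weight has passed.
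Our main result is that the minimax regret is
\[
\Theta\big(m+T/\sqrt m\big),
\]
\emph{both against the best eligible set and against the first-best} (Corollary~\ref{cor:minimax}).
In particular, sublinear regret on all instances is possible exactly when $1\ll T_\gamma\ll T$, and the easiest agent has $T_\gamma=\Theta(T^{2/3})$.
Throughout the sublinear range, a principal with no prior earns $T\cdot\FB-o(T)$.
On any instance with $\FB>\OPT$, she therefore beats the best eligible set by a linear amount.
Making the agent myopic gives up this gain.

We also find the exact coefficient of $m$: the principal loses one half-life of first-best utility.
This determines the optimal competitive ratio for very patient agents, against whom regret must be linear.
With deterministic utilities the regret is at most $m+2$, whatever the number of solutions and however small $\ymin$ is.
In particular, the linear lower bound that \citet{HMRS24} state for $\ymin\le e^{-T}$ does not hold for a principal who can commit (Remark~\ref{rem:ymin}).
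Finally, one mechanism attains the optimal rate up to a logarithm for all $\gamma$ at once.

Our mechanism estimates nothing.
It charges the agent's own utility to a budget and credits a small bonus for the principal's utility, so that an agent who can exhaust the budget cares only about the bonus.
The right budget depends on the unknown distribution, so the agent chooses it.
He demonstrates his choice in a dry run, and then pays for it out of an endowment of accepted proposals.
The price cancels what he would gain from a larger budget.
All of these quantities scale with the agent's utilities, which is why $\ymin$ disappears.

We use the following features of the model.
The principal commits, may randomize, and sees both utilities of a submitted solution even if she rejects it.
The agent knows his distribution, optimizes exactly, and strictly prefers any solution to none.

\subsection{Related Works}
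\paragraph{Delegation}
\citet{AV10} characterize optimal eligible sets, and \citet{KK18} bound their loss against the first-best using prophet inequalities; see \citet{ABHM26} for recent results under matroid constraints.
These works assume a prior.
\citet{HRS23} obtain prior-independent guarantees from competition between agents, and \citet{He26} study one-shot delegation of a real-valued action without a prior.
The closest static work is that of \citet{GS23}, who minimize worst-case regret in one-shot project choice.
Their agent reveals both his own favorite and the principal's, and a lottery compensates him for doing so.
Theorem~\ref{thm:det} spreads this idea over time.
As in their single-project mechanism, we also cap the agent's gain by accepting with probability inversely proportional to his utility.

\paragraph{Repeated delegation}
When distributions are known, it is classical that linking decisions restores efficiency, through reviews \citep{Rad85} or quotas \citep{JS07,Fra16}. Our budgets descend from these.
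Future permissions serve as a currency in \citet{BF19}, \citet{GH20} and \citet{LR20}, and paying the less patient party first goes back to \citet{LP99}.
For allocation without money under known distributions, \citet{BJ24} prove a loss of order $\sqrt{1-\gamma}$ and show that it is tight in general; our term $T/\sqrt m$ is its counterpart.
\citet{Cha13} gives prior-free dynamic contracts that use money.
Our principal has neither money nor a prior, so she does not know what her only currency is worth to the agent.

\paragraph{Stackelberg games}
\citet{ARS13} show that regret in repeated pricing must grow with the buyer's discount horizon.
Theorem~\ref{thm:detlb} is a sharp form of their imitation argument, which \citet{HMRS24} adapted to delegation with $\gamma=1$.
\citet{HLNW22} develop delay as a general way to make a discounting agent nearly myopic.
Our main mechanism does not rely on delay. We use it when $\gamma$ is unknown, together with the quadratic scoring rule of \citet{Bri50}.

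\section{Problem Setup}\label{sec:model}
A solution is a pair $(x,y)\in[0,1]\times(0,1]$, where $x$ is the principal's utility and $y$ is the agent's.
Selecting nothing is denoted by $\perp=(0,0)$.
An \emph{instance} is an arbitrary distribution over finite, possibly empty, sets of solutions, and $A_1,\dots,A_T$ are independent draws from it.
As in \citet{AV10}, the number of solutions may be random.
The instance is \emph{deterministic} if $A_t$ is a fixed set.
Let $(X_t,Y_t)$ be the lexicographically largest point of $A_t\cup\{\perp\}$, which we call the \emph{first-best solution}, and let $Z_t$ be the largest agent utility in $A_t\cup\{\perp\}$.
We drop the index for a generic round, and write $a_+=\max\{a,0\}$.

\paragraph{Mechanism and agent's policy}
The principal knows $T$ and, except in Section~\ref{sec:unknown}, the discount factor $\gamma\in(0,1]$.
She does not know the instance. She commits to a mechanism, and round $t$ then runs as follows.
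\begin{enumerate}
\item A fresh public random signal $\omega_t$ is drawn.
\item The agent privately observes $A_t$ and submits a subset of it.
\item The mechanism selects a submitted solution or $\perp$, by a lottery that depends on the public history of signals, submissions and outcomes. The outcome is denoted by $(x_t,y_t)$.
\end{enumerate}
The agent knows the instance and the mechanism. He follows an \emph{optimal policy}, meaning one that maximizes $\E\sum_t\gamma^{t-1}y_t$. Such a policy exists by backward induction.

Our lower bounds hold for all these mechanisms, which include announcing random eligible sets.
Our upper bounds ignore the signals and use \emph{single proposals}: the agent proposes at most one solution, which is accepted with some probability. A larger submission is treated as empty.

\paragraph{Benchmarks and regret}
Let $\FB=\E X$.
Let $\OPT$ be the supremum, over eligible sets $E$, of the principal's expected utility from the agent's favorite solution in $A\cap E$, with ties broken in her favor.
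Then $\OPT\le\FB$, with equality on deterministic instances.
\begin{definition}[Regret]
The \emph{Stackelberg regret} and the \emph{first-best regret} are
\[
\reg(T)=T\cdot\OPT-\E\sum_{t=1}^T x_t,\qquad \freg(T)=T\cdot\FB-\E\sum_{t=1}^Tx_t .
\]
\end{definition}
Thus $\reg(T)\le\freg(T)$. Each bound below holds whichever optimal policy the agent follows, and the constants in $O(\cdot)$ are absolute.

\paragraph{Half-life}
Let $F(r)=\int_0^r\gamma^{\lfloor v\rfloor}dv$. This function is increasing and concave, and at an integer $r$ it is the discount weight of the first $r$ rounds. Put $W=F(T)$.
\begin{definition}[Half-life]
The agent's half-life is the real number $m$ with $F(m)=W/2$.
\end{definition}
Since $(1-\gamma)W\le1$, the slope of $F$ satisfies
\begin{equation}\label{eq:slope}
1\ \ge\ \gamma^{\lfloor v\rfloor}=1-(1-\gamma)F(\lfloor v\rfloor)\ \ge\ 1-F(v)/W .
\end{equation}
Hence $W/2\le m\le W$, and $m=\Theta(\min\{T,T_\gamma\})$, where $T_\gamma=1/(1-\gamma)$.
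We have $m=T/2$ for $\gamma=1$, and $m\sim T_\gamma\ln2$ when $1\ll T_\gamma\ll T$.

\section{Deterministic Setting}\label{sec:det}
The deterministic setting shows where the half-life comes from.
An agent who reveals the principal's favorite solution may be held to it for the rest of the game, so he must be compensated.
Compensation is cheapest in the early rounds, which he values most.
The first $m$ rounds are exactly enough to pay for all the others.

\begin{theorem}\label{thm:det}
There is a single-proposal mechanism with $\freg(T)\le(m+2)\,\FB$ on every deterministic instance.
\end{theorem}

The coefficient of $m$ cannot be improved.

\begin{theorem}\label{thm:detlb}
For every $\alpha\in(0,1/3)$ and every mechanism, there is a deterministic instance with at most two solutions and $\OPT\ge\alpha$ on which $\reg(T)\ge(1-3\alpha)\,m\,\OPT$.
\end{theorem}

\begin{remark}[Small agent utilities]\label{rem:ymin}
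\citet{HMRS24} state that regret is $\Omega(T)$ for fixed $\gamma<1$ if the agent's utilities can be as small as $e^{-T}$.
Their proof assumes that the principal never accepts a solution after she has seen a better one. A committed principal can profit from doing so, even without lotteries.

Let $n=\lceil\sqrt T\rceil$ and $D=\lfloor T_\gamma\ln T_\gamma\rfloor+1$.
Reject the first proposal $(x,y)$.
For $i=1,\dots,n$, accept any proposal in round $1+i$ if $i\le nx$, and none otherwise.
Reject everything for $D$ more rounds, and from then on accept only $(x,y)$.
Raising $\lfloor nx\rfloor$ by one gains the agent at least $\gamma^nZ$, while the last phase is worth at most $\gamma^{n+D}T_\gamma Z<\gamma^nZ$.
So he maximizes $\lfloor nx\rfloor$, and the regret is $O(\sqrt T+T_\gamma\log T_\gamma)$ on every deterministic instance.
\end{remark}

\section{Stochastic Setting}\label{sec:stoc}
With random solutions the agent has something new to hide in every round, and compensating him each time would take a constant fraction of all rounds.
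We instead link the rounds through a budget.

\subsection{Contracts}\label{sec:contracts}
Fix $\eta\in(0,1/8]$, an integer $k\ge1$, the block length $L=\lceil k^2/\eta\rceil$, and a number $g\in(0,1]$ with $g^L\ge1/2$. When $\gamma$ is known, we take $g=\gamma$.
Put $w_s=g^{s-1}$ and $w=\sum_{s=1}^Lw_s$.

\begin{definition}[Contract and block]\label{def:block}
A \emph{contract} $\kappa=(c,\theta)$ consists of a cap $c\in(0,1]$ and an allowance $\theta\in\{c/k,2c/k,\dots,c\}$.
A \emph{block} under $\kappa$ lasts $L$ rounds and starts with balance $b_1=\theta w$.
In its $s$-th round, a proposal $(x,y)$ is accepted with the largest probability $q\le\min\{1,c/y\}$ for which the new balance
\[
b_{s+1}=b_s-w_s\,q\,(y-\eta\theta x)
\]
is nonnegative. Write $(\tilde x_s,\tilde y_s)=(qx,qy)$. If nothing is proposed, both are zero and the balance is unchanged.
The \emph{score} of the block is
\[
S=\frac1w\Big(\sum_{s=1}^Lw_s\tilde x_s-\frac{b_{L+1}}{\eta\theta}\Big).
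\]
There is also a \emph{null contract}, which accepts nothing and has $\theta=0$ and $S=0$.
The \emph{quality} $\sigma(\kappa)$ is the largest expected score that the agent can achieve in a block under $\kappa$.
\end{definition}

The balance and the score depend only on the proposals, and not on the outcomes of the lotteries.
Summing the balance updates gives
\begin{equation}\label{eq:identity}
\sum_{s=1}^Lw_s\tilde y_s=\theta w\,(1+\eta S).
\end{equation}
In particular $-1/\eta\le S\le1$, and an agent with $\gamma=g$ maximizes the expected score.
A high score is also good for the principal.
Indeed, $X_s\ge\tilde x_s$, $w_s\ge1/2$ and $\E\sum_sw_s\tilde x_s\ge w\,(\E S)_+$, so any play of a block satisfies
\begin{equation}\label{eq:blockregret}
\E\sum_{s=1}^L(X_s-\tilde x_s)\le2L\,\big(\FB-(\E S)_+\big).
\end{equation}

The agent can send no messages, so he names a contract through his proposals.

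\begin{definition}[Declaration]
A \emph{declaration} lasts $2k^2$ rounds, in which nothing is accepted.
The cap $c$ is the agent utility of the first proposal in the first $k^2$ rounds.
The remaining rounds form $k$ windows of length $k$, and $\theta=jc/k$ if window $j$ is the first to contain a proposal.
If either half contains no proposal, the contract is null.
\end{definition}

\begin{lemma}\label{lem:declare}
On every instance, the agent can play a declaration so that the resulting contract satisfies $\E\,\sigma(\kappa)\ge\FB-O(1/k)$.
\end{lemma}

The difficulty is that $Y$ can range over arbitrarily many scales, so the agent's spending need not concentrate well enough.
We place the cap at a quantile that $Y$ reaches with probability about $1/k$.
By proposing or withholding these rare solutions, the agent can steer his balance to almost zero at the end of the block, at little cost to the principal.

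\subsection{Regret Upper Bound}
Left alone, the agent would declare a generous contract instead of one of high quality.
We therefore sell him the contract.
Assume $W\ge64$, since otherwise the bound below is trivial, and set
\begin{equation}\label{eq:params}
g=\gamma,\qquad \eta=\min\{1/8,\ T^{1/2}W^{-3/4}\},\qquad k=\lfloor\eta\sqrt W\rfloor,\qquad t_1=2k^2+L .
\end{equation}
Let $t_2$ be the least integer with $F(t_2)\ge(1/2+2\eta)W$.
Cut the rounds after $t_2$ into blocks of length $L$, and let $\Gamma'$ be the sum of $\gamma^{t-1}$ over the rounds of the complete blocks.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1:} \textsc{SellTheContract}
\begin{enumerate}
\item \emph{Declaration} (rounds $1,\dots,2k^2$). Obtain a contract $\kappa$. Its price is $P=(1+\eta)\theta\,\Gamma'$.
\item \emph{Dry run} (up to round $t_1$). Reject all proposals, but compute the score $S$ that they would earn in a block under $\kappa$. Set $u=(1+\eta S)/(1+\eta)\in[0,1]$.
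\item \emph{Payment} (up to round $t_2$). Start with $\Sigma_{t_1}=0$. If $(x,y)$ is proposed in round $t$, set $\Sigma_t=\Sigma_{t-1}+\gamma^{t-1}y$ and accept with probability
\[
u\cdot\frac{(\Sigma_t-P)_+-(\Sigma_{t-1}-P)_+}{\Sigma_t-\Sigma_{t-1}} .
\]
If nothing is proposed, set $\Sigma_t=\Sigma_{t-1}$.
\item \emph{Work.} Run every complete block under $\kappa$. Accept nothing in the leftover rounds.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1]$ and every instance, Algorithm~1 has
\[
\freg(T)\le m\cdot\FB+O\big(T/\sqrt m+T^{1/2}m^{1/4}\big).
\]
\end{theorem}

To see the idea, let $\Sigma$ be the discounted value of the agent's favorite solutions in the payment phase.
That phase gives him $u(\Sigma-P)_+$.
By \eqref{eq:identity}, the work phase gives him $uP$ in expectation.
Whenever he can afford the contract, the price cancels and he is left with $u\Sigma$.
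He therefore chooses the contract for its quality alone.
The proof shows that an unaffordable contract gains him almost nothing either.

\subsection{Regret Lower Bound}
The term $T/\sqrt m$ might look like a cost of aiming at the first-best. In fact, it is already necessary against the best eligible set.

\begin{theorem}\label{thm:lb}
For every $T$, every $\gamma\in(0,1]$ and every mechanism, there is an instance on which $\reg(T)\ge T/(70\sqrt m)$.
This instance has at most two solutions per round, and all agent utilities are at least $1/2$.
\end{theorem}

In the hard instances, the fine digits of a mediocre solution reveal whether an excellent one is also present.
The best eligible set knows the code, but the code is too long to be learned or communicated.
The proof uses the fact that the number of solutions varies, so that the agent cannot prove that he has shown all of them.
For constant $\gamma$ the lower bound is linear.
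The $O(\sqrt{T\log T})$ guarantee that \citet{HMRS24} prove in that regime concerns the best threshold, and is incomparable with ours.

\begin{corollary}\label{cor:minimax}
\textup{(i)} The minimax values of $\reg(T)$ and of $\freg(T)$ are both $\Theta(m+T/\sqrt m)$.

\textup{(ii)} Suppose that $m\to\infty$ and $m/T\to\lambda$. The largest $\rho$ for which the principal can guarantee $\rho\,T\cdot\FB-o(T)$, uniformly over instances, is $1-\lambda$. The same holds with $\OPT$ in place of $\FB$.
\end{corollary}

Both upper bounds follow from Theorem~\ref{thm:main}, since $T^{1/2}m^{1/4}$ is the geometric mean of $m$ and $T/\sqrt m$, and is at most $T^{3/4}$.
The lower bound in (i) combines Theorem~\ref{thm:lb} with Theorem~\ref{thm:detlb} for $\alpha=1/6$.
The one in (ii) is Theorem~\ref{thm:detlb} with a small constant $\alpha$.

\subsection{Unknown Discount Factor}\label{sec:unknown}
Algorithm~1 keeps its accounts in the agent's discounted utility, and so it needs to know $\gamma$.
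The agent can be induced to report this number too, with no bound on it known in advance.

\begin{theorem}\label{thm:unknown}
\textup{(i)} There is a single-proposal mechanism, depending only on $T$, that has
\[
\freg(T)=O\big(T_\gamma\log T+T/\sqrt{T_\gamma}\big)
\]
for every $\gamma\in(0,1)$ and every instance.

\textup{(ii)} Suppose that a mechanism does not depend on $\gamma$ and has the optimal worst-case regret $\reg(T)=O(T^{2/3})$ when $T_\gamma=T^{2/3}$. When $T_\gamma=T^{3/4}$, it has $\reg(T)=\Omega(T_\gamma\log T)$ on some deterministic instance.
\end{theorem}

\section{Conclusion}
Against a strategic agent, the minimax regret of repeated delegated choice is $\Theta(m+T/\sqrt m)$, and the first-best is no harder a benchmark than the best eligible set.
The term $m$ pays for the agent's knowledge of the distribution.
The term $T/\sqrt m$ pays for his knowledge of each round's draw, and it shrinks as he becomes more patient.
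We do not know whether the same rate is possible without lotteries, or what the rate is when the principal cannot observe the agent's utility.

\begin{thebibliography}{99}
\small
\bibitem[Abdi et~al.(2026)]{ABHM26} H.~Abdi, K.~Banihashem, M.~Hajiaghayi, and D.~Mittal. Optimal matroid prophets against almighty adversaries and delegation. arXiv:2611.30933, 2026.
\bibitem[Amin et~al.(2013)]{ARS13} K.~Amin, A.~Rostamizadeh, and U.~Syed. Learning prices for repeated auctions with strategic buyers. In \emph{NIPS}, 2013.
\bibitem[Armstrong and Vickers(2010)]{AV10} M.~Armstrong and J.~Vickers. A model of delegated project choice. \emph{Econometrica}, 78(1), 2010.
\bibitem[Bird and Frug(2019)]{BF19} D.~Bird and A.~Frug. Dynamic non-monetary incentives. \emph{American Economic Journal: Microeconomics}, 11(4), 2019.
\bibitem[Blanchard and Jaillet(2024)]{BJ24} M.~Blanchard and P.~Jaillet. Near-optimal mechanisms for resource allocation without monetary transfers. arXiv:2408.10066, 2024.
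\bibitem[Brier(1950)]{Bri50} G.~W. Brier. Verification of forecasts expressed in terms of probability. \emph{Monthly Weather Review}, 78(1), 1950.
\bibitem[Chassang(2013)]{Cha13} S.~Chassang. Calibrated incentive contracts. \emph{Econometrica}, 81(5), 2013.
\bibitem[Frankel(2016)]{Fra16} A.~Frankel. Discounted quotas. \emph{Journal of Economic Theory}, 166, 2016.
\bibitem[Guo and H\"orner(2020)]{GH20} Y.~Guo and J.~H\"orner. Dynamic allocation without money. TSE Working Paper 1133, 2020.
\bibitem[Guo and Shmaya(2023)]{GS23} Y.~Guo and E.~Shmaya. Regret-minimizing project choice. arXiv:2309.00214, 2023.
\bibitem[Haghtalab et~al.(2022)]{HLNW22} N.~Haghtalab, T.~Lykouris, S.~Nietert, and A.~Wei. Learning in Stackelberg games with non-myopic agents. In \emph{EC}, 2022.
\bibitem[Hajek(1982)]{Haj82} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 14(3), 1982.
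\bibitem[Hajiaghayi et~al.(2023)]{HRS23} M.~Hajiaghayi, K.~Rezaei, and S.~Shin. Delegating to multiple agents. In \emph{EC}, 2023.
\bibitem[Hajiaghayi et~al.(2024)]{HMRS24} M.~Hajiaghayi, M.~Mahdavi, K.~Rezaei, and S.~Shin. Regret analysis of repeated delegated choice. In \emph{AAAI}, 2024. arXiv:2310.04884.
\bibitem[He et~al.(2026)]{He26} W.~He, F.~Li, J.~Li, T.~McGovern, J.~B. Napp, H.~Ye, and W.~Zheng. Delegation without priors. arXiv:2609.35156, 2026.
\bibitem[Jackson and Sonnenschein(2007)]{JS07} M.~O. Jackson and H.~F. Sonnenschein. Overcoming incentive constraints by linking decisions. \emph{Econometrica}, 75(1), 2007.
\bibitem[Kleinberg and Kleinberg(2018)]{KK18} J.~Kleinberg and R.~Kleinberg. Delegated search approximates efficient search. In \emph{EC}, 2018.
\bibitem[Lehrer and Pauzner(1999)]{LP99} E.~Lehrer and A.~Pauzner. Repeated games with differential time preferences. \emph{Econometrica}, 67(2), 1999.
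\bibitem[Lipnowski and Ramos(2020)]{LR20} E.~Lipnowski and J.~Ramos. Repeated delegation. \emph{Journal of Economic Theory}, 188, 2020.
\bibitem[McDiarmid(1989)]{McD89} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem[Radner(1985)]{Rad85} R.~Radner. Repeated principal-agent games with discounting. \emph{Econometrica}, 53(5), 1985.
\end{thebibliography}

\appendix

\section{Proof of Theorems~\ref{thm:det} and~\ref{thm:detlb}}
\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $t_0=\lfloor m\rfloor+2$. We may assume $t_0<T$ and $\FB>0$.
Let $\Gamma$ be the discount weight of rounds $2,\dots,t_0$, and $\Gamma'$ that of the later rounds.
Since $t_0-1>m$,
\[
\Gamma=\gamma F(t_0-1)>\gamma\big(W-F(t_0-1)\big)\ge\Gamma' .
\]
Put $\rho=\Gamma'/\Gamma<1$.
The mechanism rejects the first proposal $(x,y)$, which may be $\perp$.
In rounds $2,\dots,t_0$, it accepts a proposal $(x',y')$ with probability $\rho(1-y/y')_++(1-\rho)x$.
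Afterwards it accepts only $(x,y)$.

A round of the middle phase gives the agent $\rho(y'-y)_++(1-\rho)xy'$, which is largest at $y'=Z\ge y$.
His best total utility after proposing $(x,y)$ is therefore
\[
\Gamma'(Z-y)+(\Gamma-\Gamma')xZ+\Gamma'y=\Gamma'Z+(\Gamma-\Gamma')xZ .
\]
This is strictly increasing in $x$, so every optimal policy starts with $x=\FB$.
As $y>0$, it proposes the same solution in every round after $t_0$. The regret is at most $t_0\FB$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detlb}]
Consider $A=\{(\alpha,1)\}$ and $A'=\{(\alpha,1),(1,\alpha)\}$, for which $\OPT$ equals $\alpha$ and $1$, respectively. Fix an optimal policy for each.
Let $r$ be the expected number of rounds with no acceptance under $A$.
Let $r'$ be the expected number of rounds in which $(\alpha,1)$ is accepted under $A'$.
The regret is $r\,\OPT$ under $A$, and at least $(1-\alpha)r'\,\OPT$ under $A'$.

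Any $n$ rounds have discount weight at most $F(n)$, and $F$ is concave.
So the agent earns at least $W-F(r)$ under $A$, and at most $F(r')+\alpha W$ under $A'$.
Under $A'$ he can imitate the policy for $A$, whence $F(r)+F(r')\ge(1-\alpha)W$.
Thus $F(\max\{r,r'\})\ge F(m)-\alpha W/2$.
By \eqref{eq:slope}, $F$ has slope at least $1/2$ on $[0,m]$, so $\max\{r,r'\}\ge m-\alpha W\ge(1-2\alpha)m$.
The claim follows from $(1-\alpha)(1-2\alpha)\ge1-3\alpha$.
\end{proof}

\section{Proof of Lemma~\ref{lem:declare}}
We first prove a drift bound in the style of \citet{Haj82}.

\begin{lemma}\label{lem:drift}
Let $0<d\le B$ and $Bd\le v$.
Let $(D_s)$ be an adapted process with $D_1\le0$ and increments $\Delta_s=D_{s+1}-D_s$.
Suppose that $|\Delta_s|\le B$ and that, conditionally on the past, $\E\Delta_s^2\le v$ always and $\E\Delta_s\le-d$ whenever $D_s>0$.
Then $\E(D_s)_+^2\le8(v/d)^2$ for all $s$.
\end{lemma}
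\begin{proof}
Let $\beta=d/(2v)$ and $f(z)=e^{\beta z_+}-1-\beta z_+$.
Then $f'(z)=\beta(e^{\beta z_+}-1)$ is continuous and vanishes for $z\le0$, and $f''(z)\le\beta^2e^{\beta z_+}$ for $z\neq0$.
Since $\beta B\le1/2$, we have $v\beta e^{\beta B}\le d$.
Write $G=e^{\beta(D_s)_+}$. Conditionally on the past, Taylor's formula gives
\begin{align*}
\E f(D_{s+1})&\le f(D_s)-d\beta(G-1)+\tfrac12v\beta^2e^{\beta B}G\\
&\le f(D_s)-\tfrac{d\beta}2(G-1)+\tfrac{d\beta}2
\ \le\ \big(1-\tfrac{d\beta}2\big)f(D_s)+\tfrac{d\beta}2 ,
\end{align*}
where the last step uses $G-1\ge f(D_s)$.
As $d\beta\le1/2$ and $f(D_1)=0$, induction yields $\E f(D_s)\le1$.
Finally, $f(z)\ge\beta^2z_+^2/2$.
\end{proof}

Call $c\in(0,1]$ \emph{good} if $\Pr[Y\ge c]\ge5/k$ and $\Pr[Y>c]\le10/k$.

\begin{lemma}\label{lem:good}
For every good $c$, there is a contract $(c,\theta)$ of quality at least $\FB-O(1/k)$.
\end{lemma}
\begin{proof}
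\emph{The allowance.}
Let $\mu=\E\min\{Y,c\}$ and $\phi=\E[X\min\{1,c/Y\}]$, with $c/0=\infty$.
Then $5c/k\le\mu\le c$ and $\phi\ge\FB-10/k$.
Let $\theta$ be the largest multiple of $c/k$ with $\theta(1+\eta\phi)\le\mu-c/k$. By maximality,
\begin{equation}\label{eq:theta}
c/k\ \le\ \mu-\theta(1+\eta\phi)\ \le\ 3c/k .
\end{equation}
Hence $\frac98\theta\ge\mu-3c/k\ge\frac25\mu$, and so $\mu/3\le\theta\le c$. In particular, $(c,\theta)$ is a contract and $c\le k\theta$.

\emph{The policy.}
Define the overspending $e_s=\theta\sum_{r=s}^Lw_r-b_s$. Then $e_1=0$, $e_{L+1}=-b_{L+1}$, and
\[
\Delta_s:=e_{s+1}-e_s=w_s\big(\tilde y_s-\theta(1+\eta\tilde x_s)\big).
\]
If $e_s\le0$, the agent proposes the first-best solution.
If $e_s>0$, he does the same, except that he proposes nothing on an event of probability exactly $5/k$ contained in $\{Y_s\ge c\}$. He may use a private coin to define this event.

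Call a round \emph{constrained} if the balance forces $q<\min\{1,c/y\}$.
This requires $b_s<c$ and $y>\eta\theta x$, so it can only decrease $\Delta_s$.
Conditionally on the past, the following hold.
\begin{itemize}
\item Always, $|\Delta_s|\le2c$ and $\E\Delta_s^2\le\E\tilde y_s^2+(\frac98\theta)^2\le c\mu+2c\theta\le5c\theta$.
\item If $e_s<-c$, then $b_s>c$ and the round is unconstrained. By \eqref{eq:theta}, $\E\Delta_s\ge w_sc/k\ge c/(2k)$.
\item If $e_s>0$, withholding lowers the unconstrained mean of $\Delta_s/w_s$ by at least $(5/k)(c-\eta\theta)\ge4c/k$. By \eqref{eq:theta}, $\E\Delta_s\le-c/(2k)$.
\end{itemize}
Apply Lemma~\ref{lem:drift} to $e_s$ and to $-e_s-c$, with $B=2c$, $v=5c\theta$ and $d=c/(2k)$. The condition $Bd\le v$ holds because $c\le k\theta$. For all $s\le L+1$, we obtain
\begin{equation}\label{eq:moments}
\E(e_s)_+^2\le800(k\theta)^2,\qquad \E(-e_s-c)_+^2\le800(k\theta)^2 .
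\end{equation}

\emph{The score.}
The second bound in \eqref{eq:moments} gives $\E b_{L+1}\le c+29k\theta\le30k\theta$.
If round $s$ is constrained and $n=L-s+1\ge4k$, then $e_s>\theta n/2-c\ge\theta n/4$.
By the first bound in \eqref{eq:moments}, this has probability $O(k^2/n^2)$.
Summing over $n$, the expected number of constrained rounds is $O(k)$.
Therefore $\E\sum_sw_s\tilde x_s\ge w(\phi-5/k)-O(k)$. Since $w\ge L/2\ge k^2/(2\eta)$,
\[
\E S\ \ge\ \FB-\frac{15}k-\frac{O(k)}w-\frac{30k}{\eta w}\ \ge\ \FB-O(1/k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:declare}]
If $\FB\le10/k$, the agent stays silent and obtains the null contract, whose quality is $0$.
Otherwise $\Pr[Y>0]=\Pr[A\ne\emptyset]\ge\FB>10/k$.
Represent the law of $Y$ as that of $\psi(U)$, where $\psi$ is nonincreasing and $U$ is uniform on $[0,1]$.
For every $a$, we have $\Pr[Y\ge\psi(a)]\ge a\ge\Pr[Y>\psi(a)]$.
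So $\psi(a)$ is positive and good for all $a\in[5/k,10/k]$, and $Y$ is good with probability at least $5/k$.

In the first half of the declaration, the agent waits for a round in which $Y_t$ is good and proposes $(X_t,Y_t)$. This sets $c=Y_t$.
Let $jc/k$ be the allowance given by Lemma~\ref{lem:good}.
In the second half he proposes only in window $j$, where he proposes any available solution.
The two steps fail with probabilities at most $e^{-5k}$ and $e^{-k\FB}$, and a failure yields the null contract.
Hence
\[
\E\,\sigma(\kappa)\ge\FB-O(1/k)-\FB\big(e^{-5k}+e^{-k\FB}\big)\ge\FB-O(1/k),
\]
because $ze^{-kz}\le1/k$ for all $z\ge0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
We may assume $\FB>0$, so that $\E Z>0$.

\paragraph{Parameters}
Since $64\le W\le T$, \eqref{eq:params} gives $\eta\sqrt W\ge1$. Thus $k\ge1$ and $\eta\sqrt W/2\le k\le\eta\sqrt W$.
Moreover $\eta W\ge k^2/\eta\ge8$, so
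\[
t_1\le2\eta^2W+\eta W+1\le2\eta W .
\]
In particular $\gamma^L\ge1-L/W\ge1/2$, as Section~\ref{sec:contracts} requires.
Let $\Gamma=F(t_2)-F(t_1)$ be the discount weight of the payment phase.
From $F(t_1)\le2\eta W$ and $\Gamma'\le(1/2-2\eta)W$, we get
\begin{equation}\label{eq:weights}
\Gamma\ge W/2,\qquad(1+\eta)\Gamma'\le(1/2-\eta)W\le(1-2\eta)\Gamma .
\end{equation}
By \eqref{eq:slope}, $F$ has slope at least $1/4$ while $F\le3W/4$. Hence
\begin{equation}\label{eq:t2}
t_2\le m+8\eta W+1 .
\end{equation}

\paragraph{The agent's value for a contract}
Let $\Sigma=\sum_{t_1<t\le t_2}\gamma^{t-1}Z_t$, and condition on the declaration.
The acceptance probabilities telescope, so the agent's expected utility from the payment phase is $\E[u(\Sigma_{t_2}-P)_+]$.
We have $\Sigma_{t_2}\le\Sigma$, and $\Sigma$ is independent of $u$. So this utility is at most
\[
\frac{1+\eta\sigma(\kappa)}{1+\eta}\;\E(\Sigma-P)_+ .
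\]
By \eqref{eq:identity}, his expected utility from the work phase is at most
\[
\Gamma'\theta\big(1+\eta\sigma(\kappa)\big)=\frac{1+\eta\sigma(\kappa)}{1+\eta}\;P .
\]
He attains both bounds by maximizing the expected score in the dry run and in every block, and proposing his favorite solution in every payment round.
His optimal value after declaring $\kappa$ is therefore
\begin{equation}\label{eq:value}
V(\kappa)=\frac{1+\eta\sigma(\kappa)}{1+\eta}\;\E\max\{\Sigma,P\}.
\end{equation}
It follows that every optimal policy has two properties.
\begin{itemize}
\item[(a)] Its declaration maximizes $\E V(\kappa)$.
\item[(b)] Conditionally on the declaration, every work block has expected score $\sigma(\kappa)$.
\end{itemize}
Property (b) is trivial for the null contract. For other contracts it holds because each block's score enters the agent's utility with a positive coefficient.

The next lemma says that the value of a contract is essentially determined by its quality.

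\begin{lemma}\label{lem:price}
Let $R=\E\Sigma/(1+\eta)>0$. Every contract $\kappa$ satisfies
\[
R\,\big(1+\eta\sigma(\kappa)\big)\ \le\ V(\kappa)\ \le\ R\,\big(1+\eta\sigma(\kappa)_+\big)\Big(1+\frac\eta{4k}\Big).
\]
\end{lemma}
\begin{proof}
The lower bound is immediate from \eqref{eq:value}. So is the upper bound for the null contract, which has $P=0$.
Let $\kappa=(c,\theta)$ and $\sigma=\sigma(\kappa)$, and put
\[
\nu=\E\min\{Z,c\}>0,\qquad r=\min\{1,\nu/\theta\}.
\]
Since $\tilde y_s\le\min\{Z_s,c\}$, identity \eqref{eq:identity} gives $1+\eta\sigma\le\nu/\theta$.
Considering the cases $r=1$ and $r<1$ separately, we get $1+\eta\sigma\le r(1+\eta\sigma_+)$.
By \eqref{eq:value}, it now suffices to show that
\begin{equation}\label{eq:goal}
\E\max\{r\Sigma,rP\}\le\Big(1+\frac\eta{4k}\Big)\E\Sigma .
\end{equation}

Let $\Sigma'=\sum_{t_1<t\le t_2}\gamma^{t-1}\min\{Z_t,c\}\le\Sigma$. It has mean $\nu\Gamma$ and variance at most $c\nu\Gamma$.
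Put $\xi=r(\Sigma'-\nu\Gamma)$ and $a=2\eta\nu\Gamma$.
As $rc\le rk\theta\le k\nu$ and $r\le1$, we have $\E\xi=0$ and $\E\xi^2\le k\nu^2\Gamma$.
Using $r\le1$, $r\theta\le\nu$ and \eqref{eq:weights},
\[
r\Sigma\le(\Sigma-\Sigma')+\nu\Gamma+\xi,\qquad rP\le(1+\eta)\nu\Gamma'\le\nu\Gamma-a .
\]
Together with $\max\{\xi,-a\}\le\xi+\xi^2/(4a)$, this yields
\[
\E\max\{r\Sigma,rP\}\le\E(\Sigma-\Sigma')+\nu\Gamma+\frac{\E\xi^2}{4a}\le\E\Sigma+\frac{k\nu}{8\eta}.
\]
Finally, $\nu\le\E\Sigma/\Gamma\le2\,\E\Sigma/W$ and $k^2\le\eta^2W$, which proves \eqref{eq:goal}.
\end{proof}

\paragraph{The regret}
Let $\kappa$ be the contract declared by an optimal policy.
By (a), this declaration is worth at least as much as that of Lemma~\ref{lem:declare}. Lemma~\ref{lem:price} then gives
\[
\big(1+\eta\,\E[\sigma(\kappa)_+]\big)\Big(1+\frac\eta{4k}\Big)\ \ge\ 1+\eta\big(\FB-O(1/k)\big).
\]
Subtracting $1$ and dividing by $\eta$, we get $\E[\sigma(\kappa)_+]\ge\FB-O(1/k)$.
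By (b) and \eqref{eq:blockregret}, the complete work blocks contribute $O(T/k)$ to the first-best regret.
There are at most $t_2+L$ other rounds, and each contributes at most $\FB$. By \eqref{eq:t2},
\[
\freg(T)\le m\cdot\FB+O\Big(\eta W+\frac T{\eta\sqrt W}\Big).
\]
The choice of $\eta$ gives $\eta W\le T^{1/2}W^{1/4}$ and $T/(\eta\sqrt W)=\max\{8T/\sqrt W,\ T^{1/2}W^{1/4}\}$.
Since $m\le W\le2m$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:lb}}
\paragraph{The instances}
Let $N$ be a large integer.
Fix $2N$ distinct solutions $\ell_{j,\epsilon}$, for $j\in\{1,\dots,N\}$ and $\epsilon\in\{\pm1\}$, each with principal utility in $[1/2,2/3]$ and agent utility $1$. Let $h=(1,1/2)$.
Each code $\chi\in\{\pm1\}^N$ defines an instance.
In round $t$, draw $(J_t,\epsilon_t)$ uniformly, put $\zeta_t=\epsilon_t\chi_{J_t}$, and let
\[
A_t=\{\ell_{J_t,\epsilon_t}\}\ \text{ if }\zeta_t=-1,\qquad A_t=\{\ell_{J_t,\epsilon_t},\,h\}\ \text{ if }\zeta_t=+1 .
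\]
The $\zeta_t$ are independent uniform signs.
The eligible set $\{h\}\cup\{\ell_{j,-\chi_j}:j\le N\}$ meets $A_t$ exactly in the first-best solution, so $\OPT=\FB$.
We have $Y_t=3/4-\zeta_t/4$, and checking the possible outcomes gives
\begin{equation}\label{eq:ycost}
|y_t-Y_t|\le2(X_t-x_t).
\end{equation}

Fix the mechanism, and fix an optimal policy for every $\chi$.
Draw $\chi$ uniformly at random. It suffices to bound the regret on average over $\chi$.
Let $\mathcal F_t$ be generated by $\chi$ and by everything that precedes the draw of $A_t$, including $\omega_t$. Let $H_t$ be the public history at that moment.

\paragraph{Incentive constraints}
Let $U_t=\sum_{s\ge t}\gamma^{s-t}y_s$.
Let $Q^\chi(H,A)\in[0,T]$ be the largest expected value of $U_t$ that the agent can obtain at public history $H$, if he holds the set $A$ now and later sets are drawn according to $\chi$.
The rounds are independent and the mechanism sees only public data. So an optimal policy satisfies $\E[U_t\mid\mathcal F_t,A_t]=Q^\chi(H_t,A_t)$ almost surely.
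The agent can hide $h$, so $Q^\chi(H,\{\ell,h\})\ge Q^\chi(H,\{\ell\})$. Therefore
\[
\E[\zeta_tU_t\mid\mathcal F_t]\ \ge\ G^\chi(H_t),\qquad\text{where}\quad G^\chi(H)=\frac1{2N}\sum_{j,\epsilon}\epsilon\chi_j\,Q^\chi(H,\{\ell_{j,\epsilon}\}).
\]
On the other hand, $\E[\zeta_t\sum_{s\ge t}\gamma^{s-t}Y_s\mid\mathcal F_t]=-1/4$. Subtracting,
\begin{equation}\label{eq:ic}
\E\Big[\zeta_t\sum_{s\ge t}\gamma^{s-t}(y_s-Y_s)\ \Big|\ \mathcal F_t\Big]\ \ge\ \frac14-|G^\chi(H_t)| .
\end{equation}

\paragraph{The code does not help}
We show that $\E|G^\chi(H_t)|\le1/16$ for all $t$ if $N$ is large. Some care is needed because $H_t$ depends on $\chi$ through the agent's policy.

Flipping $\chi_j$ affects a later round only if that round draws the index $j$, and some later round does so with probability at most $T/N$.
So the flip changes the value of any fixed policy, and hence each $Q^\chi(H,A)$, by at most $T^2/N$.
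For a fixed $H$, pairing each $\chi$ with its flip in coordinate $j$ in the $j$-th term gives $|\E_\chi G^\chi(H)|\le T^2/N$.
Also, one flip changes $G^\chi(H)$ by at most $T^2/N+T/N\le b:=2T^2/N$.

By the bounded differences inequality \citep{McD89}, a function $f$ of $N$ independent variables, each of which changes it by at most $b$, satisfies $\E e^{\lambda(f-\E f)}\le e^{\lambda^2Nb^2/8}$ for all real $\lambda$.
The expected maximum of $|f-\E f|$ over $n$ such functions is thus at most $b\sqrt{N\ln(2n)/2}$.
Condition on the signals $(\omega_s)$, which are independent of $\chi$.
A round has at most $6N$ possible submissions, each with at most three outcomes. So $H_t$ lies in a set of at most $(18N)^T$ histories that does not depend on $\chi$. Hence
\[
\E|G^\chi(H_t)|\le\frac{T^2}N+O\Big(T^2\sqrt{\frac{T\log N}N}\Big),
\]
which tends to $0$ as $N\to\infty$.

\paragraph{Adding up the constraints}
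Define $R_0=0$ and
\[
a_t=\mathbf 1\{|R_{t-1}|\le2\sqrt W\},\qquad R_t=\gamma R_{t-1}+a_t\zeta_t .
\]
By induction, $|R_t|\le2\sqrt W+1\le3\sqrt W$.
Also $\E R_t^2\le\gamma^2\,\E R_{t-1}^2+1$, so $\E R_t^2\le W$, and Chebyshev's inequality gives $\E a_t\ge3/4$.
Multiply \eqref{eq:ic} by $a_t$, which is $\mathcal F_t$-measurable, take expectations, and sum over $t$.
Since $\sum_{t\le s}\gamma^{s-t}a_t\zeta_t=R_s$,
\[
\sum_{s=1}^T\E\big[R_s(y_s-Y_s)\big]\ \ge\ T\Big(\frac3{16}-\frac1{16}\Big)=\frac T8 .
\]
By \eqref{eq:ycost}, the left side is at most $6\sqrt W$ times the average regret.
So some $\chi$ has $\reg(T)\ge T/(48\sqrt W)\ge T/(70\sqrt m)$. \qed

\section{Proof of Theorem~\ref{thm:unknown}}
\begin{proof}[Proof of part \textup{(i)}]
We may assume that $T$ is large.
Let $K=\lceil(T/\ln T)^{1/3}\rceil$, $n=\lceil\log_2T\rceil$ and $\eta=1/8$.
The mechanism begins with $n$ \emph{interviews}, each consisting of four steps.
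\begin{enumerate}
\item Reject everything for $n$ windows of $\lceil3K\ln T\rceil$ rounds. Let $g\in[0,1)$ be the $n$-digit binary fraction whose $l$-th digit indicates whether window $l$ contains a proposal.
\item Accept the proposal of the next round with probability $(1-g^2)/2$, and that of the round after it with probability $g$.
\item Set $k=\min\{K,\lfloor(16(1-g))^{-1/2}\rfloor\}$ and $L=8k^2$. If $k\ge1$, then $g^L\ge1-L(1-g)\ge1/2$; run a declaration and a dry run with these parameters, obtaining a contract $\kappa$ and a score $S$. If $k=0$, take the null contract and $S=0$. Pad this step with rejections to $10K^2$ rounds.
\item Accept the proposal of the next round with probability $T^{-2}(8+S)/9$.
\end{enumerate}
The interviews end at a fixed round $t_0=O(K^2\log T)$.
For $i\le n$, \emph{epoch} $i$ consists of the rounds $t\le T$ with $2^{i-1}t_0<t\le2^it_0$.
It is cut into blocks that use the parameters and the contract of interview $i$. Nothing is accepted in leftover rounds, or anywhere in the epoch if $k=0$.

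Interview $i$ and epoch $i$ together form a game whose rules and draws are independent of all other rounds.
The agent's utility is the sum of his utilities in these $n$ games, so an optimal policy is optimal in each.
For the same reason, it is optimal in each block, conditionally on the interview.

If $\FB\le1/K$, the regret is at most $T/K$, so assume $\FB>1/K$. Let $z=\E Z>0$.
Call an epoch \emph{late} if all its rounds come after $t_0+5T_\gamma\ln T$.
The other epochs end by round $2t_0+10T_\gamma\ln T$.
Fix a late epoch. Whatever happens in its interview, its expected worth to the agent lies between $0$ and $T^{-4}\gamma^{t_0-1}z$.

\emph{The report is accurate.}
Suppose that step 2 starts in round $\tau$. Given $g$, the most that the agent can earn in this step is
\[
\gamma^{\tau-1}z\Big(\frac{1-g^2}2+\gamma g\Big)=\gamma^{\tau-1}z\cdot\frac{1+\gamma^2-(g-\gamma)^2}2 .
\]
Step 4 and the epoch are together worth between $0$ and $2T^{-2}\gamma^{\tau-1}z$.
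A window offers no solution with probability at most $(1-\FB)^{3K\ln T}\le T^{-3}$.
By trying to transmit the first $n$ binary digits of $\gamma$, the agent thus achieves $\E(g-\gamma)^2\le T^{-2}+nT^{-3}\le2T^{-2}$.
An optimal policy earns at least as much, and so it has
\begin{equation}\label{eq:report}
\E(g-\gamma)^2\le6T^{-2}.
\end{equation}

\emph{The contract is good.}
Condition on a value of $g$ with $k\ge1$, and let $\tau'\le t_0$ be the round of step 4.
That step is worth at most $T^{-2}\gamma^{\tau'-1}z\,(8+\E[S\mid g])/9$, with equality if the agent proposes his favorite solution. The epoch is worth at most $T^{-4}\gamma^{\tau'-1}z$.
Compare with declaring as in Lemma~\ref{lem:declare} and then maximizing the expected score of the dry run. An optimal policy must have
\[
\E[\sigma(\kappa)\mid g]\ \ge\ \E[S\mid g]\ \ge\ \FB-O(1/k)-9T^{-2}\ \ge\ \FB-O(1/k).
\]

\emph{The blocks are played well.}
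Consider a block of the epoch under a non-null contract, and let $S'$ be its score.
The agent maximizes the expectation of $\sum_s\gamma^{s-1}\tilde y_s$.
By \eqref{eq:identity} and $w_s\ge1/2$, we have $\sum_s\tilde y_s\le3\theta w$.
Since $|\gamma^{s-1}-g^{s-1}|\le L|g-\gamma|$, his objective differs from $\theta w(1+\eta S')$ by at most $3L|g-\gamma|\theta w$.
Conditionally on the interview, he therefore achieves $\E S'\ge\sigma(\kappa)-48L|g-\gamma|$. This also holds for the null contract.

By \eqref{eq:blockregret}, given $g$, the average regret per round in the complete blocks is
\[
O\big(1/k+K^2|g-\gamma|\big)=O\big(1/K+\sqrt{1-g}+K^2|g-\gamma|\big).
\]
The last expression also bounds the regret per round when $k=0$, since then $1-g>1/16$.
By \eqref{eq:report} and $K^3=O(T)$, its expectation is $O(1/K+T_\gamma^{-1/2})$.
Each epoch has at most $8K^2$ leftover rounds. Altogether,
\[
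\freg(T)=O\big(K^2\log T+T/K+T_\gamma\log T+T/\sqrt{T_\gamma}\big).
\]
The first two terms are of order
\[
T^{2/3}(\log T)^{1/3}=\big(T/\sqrt{T_\gamma}\big)^{2/3}\big(T_\gamma\log T\big)^{1/3},
\]
which is at most the larger of the last two.
\end{proof}

\begin{proof}[Proof of part \textup{(ii)}]
Apply the hypothesis to the instance $\{(1/2,1)\}$.
It yields a policy that uses only this solution and has it accepted in all but $O(T^{2/3})$ rounds in expectation.
Now let $T_\gamma=T^{3/4}$ and consider the instance $\{(1/2,1),(1,1/T)\}$.
The mechanism is unchanged, so the agent can copy that policy and earn $W-O(T^{2/3})$.

Suppose that his optimal policy has $(1/2,1)$ accepted in $r$ rounds in expectation.
As in the proof of Theorem~\ref{thm:detlb}, it earns at most $F(r)+1$. Hence
\[
T_\gamma\big(\gamma^{r+1}-\gamma^T\big)\le W-F(r)=O(T^{2/3}).
\]
Since $\gamma^T\le e^{-T^{1/4}}$, we get $\gamma^{r+1}=O(T^{-1/12})$, and so $r=\Omega(T_\gamma\log T)$.
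The regret on this instance is at least $r/2$.
\end{proof}

\end{document}
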